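# Least Squares in the Uniform Norm: The Sample Size at Which the Lebesgue Constant Takes Over

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform error of ordinary least squares (OLS) in misspecified linear regression with random design. Maran and Szepesvári showed that, for large samples, the amplification of the misspecification error is governed by the Lebesgue constant $\Lambda$. For $d$ features with maximal leverage of order $d$, their bound reaches this regime only when $n\gg d^{3/2}$. Our first contribution is a bound that reaches it when $n\gg d(\Lambda+\log|\mathcal X|)$, with a Gaussian width replacing the logarithmic term on general domains. It needs no locality of the features and comes with a uniform linearization of OLS. Our second contribution shows that the threshold $d\Lambda$ is optimal in the worst case, up to an absolute constant. There are features with polylogarithmic Lebesgue constant for which OLS amplifies misspecification by $d^{1/2-\epsilon}$ although $n\gg d\log d$. A polylogarithmic factor more data reduces the amplification to $O(\Lambda)$. For polynomials under uniform sampling, we lower the sufficient sample size from $d^{5/2}$ to $d^2\log d$.

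## 1 Introduction

Many algorithms for bandits and reinforcement learning fit a linear model by least squares and then act on its predictions at new inputs. They therefore need accuracy over the whole domain. When the target lies outside the span of the $d$ features, the error can exceed that of the best uniform approximation by a factor $\sqrt d$ [Du et al., 2020, Lattimore et al., 2020]. Maran and Szepesvári [2025] replaced this worst-case factor by the Lebesgue constant $\Lambda$ of the population projection, which is often much smaller. Their finite-sample theorem still has a factor $\sqrt d$ in its remainder, as does the earlier analysis of Belloni et al. [2015]. This leaves open how much data is needed before $\Lambda$ describes OLS.

Our main result replaces this $\sqrt d$ by a quantity that is at most $\min\{\Lambda,\sqrt d\}$. The proof compares the fits on two coupled samples. It shows that OLS is sub-Gaussian in every direction, at a scale set by its own typical uniform error. The same error also controls the bias, and we solve the resulting inequality.

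We then show that the remaining dependence on $\Lambda$ is necessary. Sampling creates a small bias in each coefficient, and suitable features amplify this bias repeatedly. The construction also shows that our upper bound cannot be obtained by controlling the empirical Lebesgue constant, which is the established route for splines and wavelets.

## 2 Problem Formulation

The data are pairs $(x_t,y_t)_{t=1}^n$ with $y_t=f(x_t)+\eta_t$, where $f:\mathcal X\to\mathbb R$ is fixed, bounded and measurable.

**Assumption 1 (Sub-Gaussian noise).** Given the inputs, the $\eta_t$ are independent and satisfy $\mathbb E[e^{\lambda\eta_t}\mid x_1,\dots,x_n]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 2 (Random design).** The inputs are i.i.d. with an unknown law $\mu$.

Let $\varphi:\mathcal X\to\mathbb R^d$ be a bounded measurable feature map with nonsingular Gram matrix under $\mu$. Write $f_\theta=\varphi^\top\theta$ and $\|g\|_\infty=\sup_{x\in\mathcal X}|g(x)|$. The misspecification error is $\mathcal E(f)=\inf_\theta\|f-f_\theta\|_\infty$.

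Let $\hat f_n$ be the OLS fit. On samples of full rank it does not depend on the basis, so in the analysis we take $\int\varphi\varphi^\top d\mu=I$. Set

$$K(x,z)=\varphi(x)^\top\varphi(z),\qquad \kappa^2=\sup_xK(x,x)\ge d .$$

Maran and Szepesvári [2025] denote $\kappa$ by $\overline\varphi_{d,2}$. Throughout, $|\cdot|$ is the Euclidean norm, $\delta\in(0,1)$, and $c,C$ are positive absolute constants that may change between occurrences.

## 3 Characterizing the finite-sample behavior of OLS

The population projection and its Lebesgue constant are

$$\Pi f(x)=\int K(x,z)f(z)\,d\mu(z),\qquad \Lambda=\sup_x\int|K(x,z)|\,d\mu(z).$$

By Lebesgue's lemma, the limiting error of OLS satisfies

$$B:=\|f-\Pi f\|_\infty\le \bar B:=(1+\Lambda)\mathcal E(f).$$

The result we improve is the OLS bound of Maran and Szepesvári [2025, Theorem 4]. Its most recent form is Theorem 2 of their 2026 revision. For finite $\mathcal X$, $t=\log(8d|\mathcal X|/\delta)$ and $n\ge64\kappa^2t$, it states that with probability at least $1-\delta$,

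$$\|\hat f_n-f\|_\infty\le \bar B+C(\sigma+\bar B)\kappa\sqrt{\frac tn}+C\bar B\,\frac{\kappa^2\sqrt d\,t}{n}.\tag{1}$$

Our bound involves two further quantities.

**Definition 1.** The *leverage-weighted Lebesgue constant* and the *Gaussian width* are

$$\Gamma=\sup_x\int|K(x,z)|\,K(z,z)\,d\mu(z),\qquad w=\mathbb E\|f_g\|_\infty,\quad g\sim N(0,I_d).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$n\ge C\big(w^2+\kappa^2\log(2d/\delta)\big).\tag{2}$$

*If $n\ge40\Gamma$, then with probability at least $1-\delta$,*

$$\|\hat f_n-\Pi f\|_\infty\le C(\sigma+B)\,\frac{w+\kappa\sqrt{\log(2/\delta)}}{\sqrt n}+CB\,\frac{\Gamma}{n}.\tag{3}$$

*If $n<40\Gamma$, the same bound holds with $\kappa^2\sqrt d$ in place of $\Gamma$.*

The proof is in Appendix B.1. Proposition 3 below gives $\Gamma\le\kappa^2\min\{\Lambda,\sqrt d\}$ and $w^2\le2\kappa^2\log(2|\mathcal X|)$. Theorem 1 therefore implies (1), up to the values of the absolute constants.

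It also determines the error on each individual target. For $0<\epsilon\le1$ and

$$n\ge C\left(\frac{w^2+\kappa^2\log(2d/\delta)}{\epsilon^2}+\frac\Gamma\epsilon\right),$$

we have, with probability at least $1-\delta$,

$$\Big|\,\|\hat f_n-f\|_\infty-B\,\Big|\le\epsilon B+C\sigma\,\frac{w+\kappa\sqrt{\log(2/\delta)}}{\sqrt n}.\tag{4}$$

In particular, the amplification factor is at most $(1+\epsilon)(1+\Lambda)$.

The noise term has the right order for every feature map. Indeed, take $f=0$ and $N(0,\sigma^2)$ noise. Whenever the empirical Gram matrix lies between $I/2$ and $2I$, the conditional expected error is at least $\sigma w/\sqrt{2n}$.

The method also identifies the leading fluctuation.

**Theorem 2 (Uniform linearization).** *Let Assumptions 1 and 2 hold and set $\tau=(w^2+\kappa^2\log(2n/\delta))/n$. If $\tau\le c$ and $n\ge40\Gamma$, then with probability at least $1-\delta$,*

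$$\Big\|\hat f_n-\Pi f-\frac1n\sum_{t=1}^nK(\cdot,x_t)\big(y_t-\Pi f(x_t)\big)\Big\|_\infty\le C(\sigma+B)\tau+CB\,\frac\Gamma n .$$

The corresponding remainder in Belloni et al. [2015, Lemma 4.2], who allow heavier-tailed noise, contains $B\kappa^2\sqrt{d\log d}/n$. Suppose that $\kappa^2\asymp d$, that $\Lambda$ is polylogarithmic, and that $\sigma$ and $B$ are of order one. Up to logarithms, their remainder is negligible against $\kappa/\sqrt n$ when $n\gg d^2$, and ours when $n\gg d$.

### 3.1 The two parameters: properties and particular cases

**Proposition 3.** *For every feature map,*

$$\Gamma\le\kappa^2\Lambda,\qquad \Gamma\le\kappa\Big(\int K(z,z)^2d\mu(z)\Big)^{1/2}\le\kappa^2\sqrt d,\qquad w\le C\Lambda\kappa\sqrt{\log(2\kappa)}.$$

*If $\mathcal X$ is finite, then also $w\le\kappa\sqrt{2\log(2|\mathcal X|)}$.*

| Features | $\Lambda$ | From (1), omitting logarithms | From Theorem 1 |
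|---|---|---|---|
| Any with $\kappa^2=O(d)$ and bounded $\Lambda$ | $O(1)$ | $d^{3/2}$ | $d\log d$ |
| Fourier, uniform $\mu$ | $\Theta(\log d)$ | $d^{3/2}$ | $d\log d$ |
| Polynomials, uniform $\mu$ | $\Theta(\sqrt d)$ | $d^{5/2}$ | $d^2\log d$ |

*Table 1: Sample sizes sufficient for amplification at most $2(1+\Lambda)$, at fixed confidence.*

In the Fourier case, $w=O(\sqrt{d\log d})$ because a grid of $O(d)$ points determines the uniform norm up to a constant. The polynomial case is proved in Section 5.

Suppose that the features in the first row also give $\mathcal E(f)=O(d^{-s})$. With $d\asymp(n/\log n)^{1/(2s+1)}$, OLS then attains the uniform rate $(\log n/n)^{s/(2s+1)}$ for every $s>0$. The remainder in (1) allows this conclusion only for $s\ge1/4$.

### 3.2 The threshold is sharp

Let $\Lambda_n$ be the empirical Lebesgue constant, that is, the uniform operator norm of noiseless OLS on the observed inputs.

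**Theorem 4.** *Let $k\ge2$ and $J\ge1$ be integers, and let $d=1+k+\dots+k^J$. There are $d$ features on $2d+1$ points, a law $\mu$ of full support and a target $f$ such that*

$$\kappa^2\le5d,\qquad\Lambda\le4\sqrt k,\qquad\Pi f=0,\qquad B=\mathcal E(f)=1,$$

*and the following holds. If $m=n/(2d)$ satisfies $C\log d\le m\le ck$ and there is no noise, then with probability at least $3/4$,*

$$\min\big\{\|\hat f_n-f\|_\infty,\ \|\hat f_n-\Pi f\|_\infty\big\}\ge\Big(\frac{c\sqrt k}{m}\Big)^J,\qquad \Lambda_n\ge\Big(c\sqrt{\frac km}\Big)^J .$$

The proof is in Appendix B.4. Since $\Gamma\le\kappa^2\Lambda\le20d\sqrt k$, the case $J=1$ attains the term $B\Gamma/n$ in (3). Larger $J$ gives three further consequences.

**The condition $n\ge40\Gamma$ is optimal up to its constant.** Let $k\to\infty$, with $J=\lfloor k^{1/3}\rfloor$ and $m=\lfloor c\sqrt k/2\rfloor$. Then (2) holds for fixed $\delta$, and $n$ is at least a fixed multiple of $\kappa^2\Lambda$, hence of $\Gamma$. Yet the amplification is at least $2^J$, which exceeds every fixed power of $\Lambda$.

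**Below the threshold, almost all of the factor $\sqrt d$ can return.** Fix $0<\epsilon<1/2$ and let $J\to\infty$, with $k=\lceil J^{2/\epsilon}\rceil$ and $m=\lceil J^{3/2}\rceil$. Then $\Lambda=O((\log d)^{1/\epsilon})$ and $n/(d\log d)\to\infty$, but the amplification is at least $d^{1/2-\epsilon}$.

**The empirical Lebesgue constant cannot explain Theorem 1.** Keep the last features and raise $m$ to $\lceil C\sqrt k\rceil$. By (4), on each fixed target the amplification is now at most $2(1+\Lambda)$ with high probability. However, $\Lambda_n\ge d^{1/4-o(1)}$ with probability at least $3/4$.

## 4 Regularized estimators

Maran and Szepesvári [2025] reduce amplification by extending the features to dimension $D$ and attenuating the new ones. Let $\alpha\in[0,1]^D$ satisfy $\alpha_i=1$ for $i\le d$. Their weighted ridge estimator is

$$\hat f_\alpha=\sum_{i=1}^D\alpha_i\,\hat\varphi_i\,\frac1n\sum_{t=1}^n\hat\varphi_i(x_t)y_t,$$

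where $(\hat\varphi_i)$ is the empirical Gram–Schmidt basis. Let $\Lambda_\alpha$ be the Lebesgue constant of its population counterpart.

Let $\Lambda_*,\Gamma_*,w_*,\kappa_*$ be the maxima of our parameters over the spans of the first $j$ features, for $d\le j\le D$. Set $\alpha_{D+1}=0$ and $\mathrm{TV}(\alpha)=\sum_{j=d}^D|\alpha_j-\alpha_{j+1}|$, which equals one for nonincreasing weights.

**Corollary 5.** *Let Assumptions 1 and 2 hold and set $\rho=(w_*+\kappa_*\sqrt{\log(2D/\delta)})/\sqrt n$. If $\rho\le c$ and $n\ge40\Gamma_*$, then with probability at least $1-\delta$, for all such $\alpha$,*

$$\|\hat f_\alpha-f\|_\infty\le(1+\Lambda_\alpha)\mathcal E(f)+C\,\mathrm{TV}(\alpha)\Big[\sigma\rho+\Lambda_*\mathcal E(f)\Big(\rho+\frac{\Gamma_*}n\Big)\Big].$$

For Fourier features with de la Vallée Poussin weights, $\Lambda_\alpha=O(1)$. The corollary then gives constant amplification once $n\ge Cd\log^3d$. The general bound of Maran and Szepesvári [2026, Theorem 8 and Proposition 9] needs order $d^2\log^3d$.

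## 5 Case study: polynomial basis

Let $\mu$ be uniform on $[-1,1]$, and let the features span the polynomials of degree less than $d$. Here $\kappa=d$ and $\Lambda\asymp\sqrt d$ [Maran and Szepesvári, 2026, Theorem 13]. The leverage is large only near the endpoints, which makes $\Gamma$ much smaller than $\kappa^2\Lambda$.

**Theorem 6.** *In this setting, $w\le Cd$ and $\Gamma\le Cd^2\sqrt{\log(2d)}$. Under Assumptions 1 and 2, if $n\ge Cd^2\log(2d/\delta)$, then with probability at least $1-\delta$,*

$$\|\hat f_n-\Pi f\|_\infty\le C(\sigma+B)\,d\sqrt{\frac{\log(2/\delta)}n}.$$

The sample size $d^2\log d$, at which Cohen et al. [2013] obtain stability in $L^2$, is therefore also enough in the uniform norm.

## 6 Related works

The closest results are those of Maran and Szepesvári [2025, 2026] and Belloni et al. [2015], compared with ours above. Huang [2003] and Chen and Christensen [2015] reach nearly linear sample sizes for splines and wavelets. They use the local structure of these bases to bound the empirical Lebesgue constant.

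Maran and Szepesvári [2026, Proposition 4 and Theorem 5] show that a relative perturbation of the design density of size $c/\Lambda$ preserves the order of $\Lambda$. They also show that a larger, suitably chosen perturbation can increase it exponentially. Our threshold is a sampling analogue of this phenomenon. With $m$ observations per point, sampling perturbs the density by about $m^{-1/2}$, but on a fixed target the relevant effect is only of order $m^{-1}$.

The leverage bias of least squares has been studied through leave-one-out and related expansions, both in sketching [Dereziński et al., 2021, Niu et al., 2026] and in inference [Chang et al., 2023]. Lemma 10 uses the same algebra. The coupling in Lemma 8 is due to Marton [1996]; see also Boucheron et al. [2013, Chapter 8]. What we add is its application to OLS, which makes the fluctuation bound depend on the error of a typical sample only.

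## 7 Conclusion

OLS attains its population uniform error, up to the noise term, once $n$ dominates $w^2+\kappa^2\log d+\Gamma$. The requirement on $\Gamma$ is sharp in the worst case over feature maps, although particular features may need less. We have not improved the sample size needed to *select* the oracle attenuation weights. Theorem 4 suggests that doing so may require a criterion other than the empirical Lebesgue constant.

## References

- A. Belloni, V. Chernozhukov, D. Chetverikov, K. Kato. Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics*, 2015.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- W. Chang, A. K. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
- X. Chen, T. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics*, 2015.
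- A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.
- M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*, 1964.
- J. Huang. Local asymptotics for polynomial spline regression. *Ann. Statist.*, 2003.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- D. Maran, C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. *NeurIPS*, 2025 (numbering follows the submitted version). Revised version: arXiv:2612.22499, 2026.
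- K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.
- C. Niu, S. Garg, M. Dereziński, Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.
- G. Szegő. *Orthogonal Polynomials*. AMS, 1939.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A General-interest results

For $S=(x_1,\dots,x_n)$, write $V=V(S)=\sum_t\varphi(x_t)\varphi(x_t)^\top$. The matrix Chernoff inequality [Tropp, 2015, Theorem 5.1.1] gives

$$\mathbb P(\|V/n-I\|>\Delta)\le2d\,e^{-n\Delta^2/(3\kappa^2)},\qquad0<\Delta<1.\tag{5}$$

We say that a random vector $Y$ has *scale* $a$ if $\mathbb P(|u^\top Y|>s)\le2e^{-s^2/a^2}$ for all unit vectors $u$ and all $s>0$. The next lemma is Talagrand's comparison inequality, applied to the set $\{\pm\varphi(x):x\in\mathcal X\}$ [Talagrand, 2014, Chapter 2; Vershynin, 2018, Section 8.6].

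**Lemma 7.** *If $Y$ has scale $a$, then $\mathbb E\|f_Y\|_\infty\le Caw$. Moreover, with probability at least $1-\delta$,*

$$\|f_Y\|_\infty\le Ca\big(w+\kappa\sqrt{\log(2/\delta)}\big).$$

**Lemma 8 (Coupling).** *Let $\mathcal A\subset\mathcal X^n$ satisfy $\mu^n(\mathcal A)=e^{-H}>0$. There are samples $S\sim\mu^n$ and $S'\sim\mu^n(\cdot\mid\mathcal A)$, and indicators $I_t$ with $x_t=x_t'$ whenever $I_t=0$, with the following property. If $a$ is a constant and $v=v(S')$ satisfies $|v|\le a$ and $v^\top V(S')v\le na^2$, then*

$$T(v):=\sum_tI_t\big(|v^\top\varphi(x_t)|+|v^\top\varphi(x_t')|\big)\quad\text{satisfies}\quad\mathbb E\,T(v)\le3a\sqrt{nH}.$$

*Proof.* Let $q_t$ be the conditional density of $x'_t$ given $x'_{<t}$, with respect to $\mu$. Set

$$h_t=\int(q_t\log q_t-q_t+1)\,d\mu,\qquad \omega_t=\int(1-q_t)_+\,d\mu,\qquad p_t=\big(1-1/q_t(x'_t)\big)_+ .$$

The chain rule for relative entropy gives $\sum_t\mathbb Eh_t=H$. Taylor's formula gives $q\log q-q+1\ge(q-1)^2/(2\max\{1,q\})$. Using also $\int q_t\,d\mu=1$, we get

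$$\int(1-q_t)_+^2\,d\mu\le2h_t,\qquad\mathbb E[p_t^2\mid x'_{<t}]\le2h_t,\qquad\mathbb E[p_t\mid x'_{<t}]=\omega_t.\tag{6}$$

Draw $S'$ first. Given $S'$, and independently over $t$, let $I_t=1$ with probability $p_t$. If $I_t=0$, set $x_t=x'_t$. Otherwise draw $x_t$ from the density $(1-q_t)_+/\omega_t$. When $\omega_t=0$ we have $p_t=0$ almost surely, and we read $p_t/\omega_t$ as zero.

Each $x_s$ is generated from $x'_{\le s}$ and fresh randomness. Given $(x_s,x'_s)_{s<t}$, the point $x'_t$ therefore still has density $q_t$, and $x_t$ has density $\min\{q_t,1\}+(1-q_t)_+=1$. Hence $S\sim\mu^n$.

For the points of $S'$, Cauchy–Schwarz and (6) give

$$\mathbb E\sum_tI_t|v^\top\varphi(x'_t)|=\mathbb E\sum_tp_t|v^\top\varphi(x'_t)|\le a\sqrt n\Big(\mathbb E\sum_tp_t^2\Big)^{1/2}\le a\sqrt{2nH}.$$

For the points of $S$, orthonormality and (6) give

$$\mathbb E\big[I_t|v^\top\varphi(x_t)|\,\big|\,S'\big]=\frac{p_t}{\omega_t}\int|v^\top\varphi|\,(1-q_t)_+\,d\mu\le\frac{p_t}{\omega_t}\,a\sqrt{2h_t}.$$

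Both $h_t$ and $\omega_t$ are functions of $x'_{<t}$. The expectation of the right side is thus at most $a\,\mathbb E\sqrt{2h_t}$, and the sum over $t$ is at most $a\sqrt{2nH}$. Adding the two bounds proves the lemma. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 1

Let $\theta=\theta(S)$ be the minimum-norm least-squares solution for the noiseless values $f(x_t)$. Define

$$r_S=f-f_{\theta(S)},\qquad Z=Z(S)=\|r_S\|_\infty,\qquad\theta_\mu=\int\varphi f\,d\mu,$$

so that $\Pi f=f_{\theta_\mu}$. Let $\psi(s)=\min\{1,(4s-1)_+\}$ and set

$$\mathcal G=\{\lambda_{\min}(V)\ge n/8\},\quad\chi=\psi\big(\lambda_{\min}(V)/n\big),\quad M=\mathbb E[Z\mathbf 1_{\mathcal G}],\quad\bar\theta=\frac{\mathbb E[\chi\theta]}{\mathbb E\chi}.$$

Note that $\chi\le\mathbf 1_{\mathcal G}$. On $\mathcal G$ we have $|\theta|\le\sqrt8\|f\|_\infty$, so $M$ is finite. By (2) and (5),

$$\kappa^2\le n/8,\qquad \mathbb P(\chi=1)\ge1-\delta/8\ge7/8 .$$

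If $M=0$, then $f$ lies in the feature span, $\theta=\bar\theta=\theta_\mu$ on $\mathcal G$, and only the noise estimate at the end is needed. We therefore assume $M>0$.

**Lemma 9 (Fluctuation).** *The vector $Y=\mathbf 1_{\mathcal G}(\theta-\bar\theta)$ has scale $CM/\sqrt n$.*

*Proof.* Fix a unit vector $u$, and let $m_u$ be a median of $u^\top\theta$. For $s>0$, define

$$\mathcal A=\mathcal G\cap\{u^\top\theta\ge m_u+s\},\qquad\mathcal A_0=\mathcal G\cap\{u^\top\theta\le m_u\}\cap\{Z\le8M\}.$$

Markov's inequality gives $\mathbb P(\mathcal A_0)\ge\frac12-\frac18-\frac18=\frac14$.

Suppose that $\mathbb P(\mathcal A)=e^{-H}>0$. Take the coupling of Lemma 8 and write $V'=V(S')$. The normal equations $\sum_t\varphi(x_t)r_S(x_t)=0$ give

$$\begin{aligned}\theta(S')-\theta(S)&=V'^{-1}\sum_t\varphi(x'_t)r_S(x'_t)\\&=V'^{-1}\sum_tI_t\big[\varphi(x'_t)r_S(x'_t)-\varphi(x_t)r_S(x_t)\big].\end{aligned}\tag{7}$$

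Only the residual of the unconditioned sample $S$ appears here. With $v=V'^{-1}u$, it follows that

$$|u^\top(\theta(S')-\theta(S))|\le Z(S)\,T(v).$$

Since $S'\in\mathcal G$, Lemma 8 applies with $a=8/n$. Whenever $S\in\mathcal A_0$, we have $s\le8M\,T(v)$. Taking expectations gives $s/4\le192M\sqrt{H/n}$, that is, $\mathbb P(\mathcal A)\le e^{-cns^2/M^2}$.

The lower tail is treated in the same way, so

$$\mathbb P\big(\mathbf 1_{\mathcal G}|u^\top\theta-m_u|\ge s\big)\le2e^{-cns^2/M^2}.$$

Integrating this bound, and using $\chi\le\mathbf 1_{\mathcal G}$ and $\mathbb E\chi\ge7/8$, yields $|u^\top\bar\theta-m_u|\le CM/\sqrt n$. Replacing $m_u$ by $u^\top\bar\theta$ therefore changes the scale only by an absolute factor. ∎

**Lemma 10 (Bias).** *The quantity $b=\|f_{\bar\theta}-\Pi f\|_\infty$ satisfies*

$$b\le\frac{10\,\Gamma M}n\qquad\text{and}\qquad b\le\frac{40B\kappa^2\sqrt d}n .$$

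*Proof.* Add an independent point $z\sim\mu$ to the sample. Let $r^+$ be the residual of the noiseless fit on all $n+1$ points, and set

$$\chi^+=\psi\big(\lambda_{\min}(V+\varphi(z)\varphi(z)^\top)/n\big).$$

Both $r^+$ and $\chi^+$ are symmetric in the $n+1$ points. The normal equations and exchangeability give

$$\mathbb E[\chi^+\varphi(z)r^+(z)]=0.\tag{8}$$

By Weyl's inequality, $0\le\chi^+-\chi\le4K(z,z)/n$. Also $\chi^+=0$ outside $\mathcal G$, because $\kappa^2\le n/8$. On $\mathcal G$, the Sherman–Morrison formula gives

$$r^+(z)=\frac{r_S(z)}{1+\ell},\qquad\ell=\varphi(z)^\top V^{-1}\varphi(z)\le\frac{8K(z,z)}n.$$

Since $\int\varphi\,r_S\,d\mu=\theta_\mu-\theta$, subtracting (8) gives

$$(\mathbb E\chi)(\theta_\mu-\bar\theta)=\mathbb E[\chi\varphi(z)r_S(z)]=\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\chi-\frac{\chi^+}{1+\ell}\Big)\varphi(z)r_S(z)\Big].$$

The factor in parentheses equals $(\chi-\chi^+)+\chi^+\ell/(1+\ell)$. These two terms have opposite signs, so its absolute value is at most $8K(z,z)/n$. Taking the inner product with $\varphi(x)$, we obtain

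$$|f_{\bar\theta}(x)-\Pi f(x)|\le\frac{10}n\,\mathbb E\Big[\mathbf 1_{\mathcal G}\int|K(x,z)|K(z,z)|r_S(z)|\,d\mu(z)\Big].\tag{9}$$

The first claim follows from $|r_S|\le Z$.

For the second, use $|r_S|\le B+|f_{\theta-\theta_\mu}|$. By Cauchy–Schwarz, the integral in (9) is at most $B\Gamma+\kappa^3|\theta-\theta_\mu|$. On $\mathcal G$,

$$\theta-\theta_\mu=V^{-1}\sum_t\varphi(x_t)(f-\Pi f)(x_t).$$

The summands are independent and centered, with second moment at most $B^2d$. Hence $\mathbb E[\mathbf 1_{\mathcal G}|\theta-\theta_\mu|]\le8B\sqrt{d/n}$. The claim follows from $\Gamma\le\kappa^2\sqrt d$ (Proposition 3) and $\kappa^2\le n/8$. ∎

*Proof of Theorem 1.* By the triangle inequality and Lemmas 7 and 9,

$$M\le B+b+\mathbb E\|f_Y\|_\infty\le B+b+CMw/\sqrt n .$$

Condition (2) makes the last term at most $M/2$, so $M\le2(B+b)$.

If $n\ge40\Gamma$, Lemma 10 now gives $b\le20B\Gamma/n+b/2$. Therefore

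$$b\le40B\Gamma/n\le B,\qquad M\le4B.\tag{10}$$

If $n<40\Gamma$, we use $b\le40B\kappa^2\sqrt d/n$ instead.

It remains to include the noise. Let $W=\mathbf 1_{\mathcal G}V^{-1}\sum_t\varphi(x_t)\eta_t$. Given the inputs, each unit projection of $W$ is sub-Gaussian with variance proxy at most $8\sigma^2/n$. Thus $W$ has scale $4\sigma/\sqrt n$.

On $\mathcal G$ we have $\hat f_n=f_{\bar\theta}+f_Y+f_W$. Apply Lemma 7 to $Y$ and to $W$, each with failure probability $\delta/3$. With probability at least $1-\delta$,

$$\|\hat f_n-\Pi f\|_\infty\le b+C(\sigma+B+b)\,\frac{w+\kappa\sqrt{\log(2/\delta)}}{\sqrt n}.$$

The last fraction is at most one by (2). Substituting the bounds on $b$ proves both cases. ∎

### B.2 Proof of Theorem 2

Subtracting $\Pi f$ from $f$, we may assume that $\theta_\mu=0$ and $\|f\|_\infty=B$. The hypothesis $\tau\le c$ gives $d\le\kappa^2\le n$ and implies (2), so (10) holds. Define

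$$L=\frac1n\sum_t\varphi(x_t)f(x_t),\qquad R=\theta-L,\qquad\mathcal G_1=\{\|V/n-I\|\le\Delta\},$$

where $\Delta=C\sqrt\tau\le1/2$. By (5), we can choose the constant so that $\mathbb P(\mathcal G_1^c)\le\delta/(8n)$. On $\mathcal G_1$, the function to be bounded has coefficient vector

$$R+(V^{-1}-I/n)\sum_t\varphi(x_t)\eta_t.$$

The second summand, multiplied by $\mathbf 1_{\mathcal G_1}$, has scale $C\sigma\Delta/\sqrt n$. By Lemma 7, it contributes at most $C\sigma\tau$ with probability at least $1-\delta/3$.

**Fluctuation of $R$.** Use the coupling of Lemma 8 for an event contained in $\mathcal G_1$. From (7) and $f=r_S+f_{\theta(S)}$, for each unit vector $u$,

$$|u^\top(R(S')-R(S))|\le Z(S)\,T\big((V'^{-1}-I/n)u\big)+\|f_{\theta(S)}\|_\infty\,T(u/n).$$

Lemma 8 applies to the two vectors with $a=3\Delta/n$ and $a=2/n$, respectively. By (10) and Lemmas 7 and 9,

$$M_1:=\mathbb E[\mathbf 1_{\mathcal G}\|f_\theta\|_\infty]\le CB(\sqrt\tau+\Gamma/n).$$

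Repeat the argument of Lemma 9, with $m_u$ now a median of $u^\top R$ and

$$\mathcal A=\mathcal G_1\cap\{u^\top R\ge m_u+s\},$$

$$\mathcal A_0=\mathcal G\cap\{u^\top R\le m_u,\ Z\le16M,\ \|f_\theta\|_\infty\le16M_1\}.$$

Again $\mathbb P(\mathcal A_0)\ge1/4$, and we obtain $s\le C(M\Delta+M_1)\sqrt{H/n}$. The lower tail is the same.

Recentering at $\bar R=\mathbb E[R\mid\mathcal G_1]$ shows that $\mathbf 1_{\mathcal G_1}(R-\bar R)$ has scale $CB(\sqrt\tau+\Gamma/n)/\sqrt n$. By Lemma 7, it contributes at most $CB(\tau+\Gamma/n)$ with probability at least $1-\delta/3$.

**Center of $R$.** Define $\chi^-$ like $\chi$, but with $x_n$ removed from $V$. It is independent of $x_n$, and $\int\varphi f\,d\mu=0$. By symmetry,

$$\mathbb E[\chi L]=\mathbb E[(\chi-\chi^-)\varphi(x_n)f(x_n)].$$

Since $0\le\chi-\chi^-\le4K(x_n,x_n)/n$, this and (10) give $|\varphi(x)^\top\mathbb E[\chi R]|\le44B\Gamma/n$ for every $x$.

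Next, $0\le\chi-\mathbf 1_{\mathcal G_1}\le\mathbf 1_{\mathcal G\setminus\mathcal G_1}$. By Lemma 9, (10) and $\mathbb E(\varphi(x)^\top L)^2\le B^2\kappa^2/n$, the variable $\mathbf 1_{\mathcal G}\varphi(x)^\top R$ has $L^2$ norm at most $CB(\kappa/\sqrt n+\Gamma/n)$. Cauchy–Schwarz and $\mathbb P(\mathcal G_1^c)\le1/n$ then give

$$\big|\varphi(x)^\top\mathbb E[(\chi-\mathbf 1_{\mathcal G_1})R]\big|\le CB(\kappa+\Gamma)/n.$$

Hence $\|f_{\bar R}\|_\infty\le CB(\tau+\Gamma/n)$. Adding the three contributions completes the proof. ∎

### B.3 Proof of Proposition 3

The first bound on $\Gamma$ follows from $K(z,z)\le\kappa^2$. The second follows from Cauchy–Schwarz, since $\int K(x,z)^2d\mu(z)=K(x,x)$ and $\int K(z,z)\,d\mu(z)=d$. The bound on $w$ for finite $\mathcal X$ is the Gaussian maximal inequality.

For general $\mathcal X$, split $f_g$ at level $s>0$ and apply $\Pi$ to both parts:

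$$\|f_g\|_\infty\le\Lambda s+\kappa\,\|f_g\mathbf 1_{\{|f_g|>s\}}\|_{L^2(\mu)}.$$

Each $f_g(x)$ is Gaussian with variance at most $\kappa^2$, so

$$\mathbb E[f_g(x)^2\mathbf 1_{\{|f_g(x)|>s\}}]\le\sqrt6\,\kappa^2e^{-s^2/(4\kappa^2)}.$$

Taking $s=\kappa\sqrt{8\log(2\kappa)}$ gives $w\le\Lambda s+\kappa$, which suffices because $\Lambda\ge1$. ∎

### B.4 Proof of Theorem 4

**Construction.** In this proof the features are not normalized. Index the coordinates of $\theta$ by the nodes of a complete $k$-ary tree of height $J$, with root $o$. Set $a_v=0$ at leaves, and at internal nodes set

$$a_v=k^{-1/2}\sum_{u\text{ child of }v}\theta_u.$$

Let $p=1/(6d)$. Each node $v$ carries two points $(v,1)$ and $(v,2)$, of masses $p$ and $2p$, with

$$f_\theta(v,1)=a_v+2\theta_v,\qquad f_\theta(v,2)=a_v-\theta_v.$$

One further point has mass $1/2$ and zero features. Then

$$\int f_\theta^2\,d\mu=\sum_v(3pa_v^2+6p\theta_v^2).$$

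The Gram matrix is therefore block diagonal. Its root block is $6p$. Each group of siblings has block $6p(I+P/2)$, where $P=\mathbf 1\mathbf 1^\top/k$, with inverse $(I-P/3)/(6p)$. Feature vectors have squared norm at most $5$, so $\kappa^2\le5/(6p)=5d$.

If $\|h\|_\infty\le1$, each coordinate of $\int\varphi h\,d\mu$ is at most $7p$ in absolute value. Each coefficient of $\Pi h$ is then at most $14/9$ in absolute value. Hence $\Lambda\le\frac{14}9(\sqrt k+2)\le4\sqrt k$.

For signs $\varepsilon_v$ indexed by the leaves, let $h_\varepsilon$ equal $-\varepsilon_v$ on both points of each leaf $v$, and zero elsewhere. It is orthogonal to every feature. Also $\mathcal E(h_\varepsilon)=1$, since $2\theta_v$ and $-\theta_v$ cannot have the same strict sign. Our target $f$ is $h_\varepsilon$ with all signs equal to $1$.

**Solving the least-squares problem.** Let $N_{v,i}$ be the number of observations at $(v,i)$, and set

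$$N_v=N_{v,1}+N_{v,2},\qquad\xi_v=(2N_{v,1}-N_{v,2})/N_v .$$

Call $v$ *regular* if $m/2\le N_v\le2m$ and $|\xi_v|\le1/2$. Suppose for now that every node is regular. Then all points of the tree are observed, and the fit is unique. For the target $h_\varepsilon$, node $v$ contributes

$$N_v\big[a^2+2\xi_va\theta_v+(2+\xi_v)\theta_v^2\big]\tag{11}$$

to the loss, where $a=a_v$ at internal nodes and $a=\varepsilon_v$ at leaves.

We claim that the loss of the subtree at $v$, minimized over the coordinates of its strict descendants, is $\lambda_v(\theta_v-\beta_vA_v)^2$ plus a constant. Here

$$Q_v=2+\xi_v-(1-\gamma_v)\xi_v^2,\qquad\lambda_v=N_vQ_v,\qquad\beta_v=-\gamma_v\xi_v/Q_v .$$

At leaves, $\gamma_v=1$ and $A_v=\varepsilon_v$. At internal nodes, with sums taken over the children,

$$A_v=k^{-1/2}\sum_u\beta_uA_u,\qquad\bar\lambda_v=\Big(\frac1k\sum_u\lambda_u^{-1}\Big)^{-1},\qquad\gamma_v=\frac{\bar\lambda_v}{\bar\lambda_v+N_v}.\tag{12}$$

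For leaves, the claim follows by completing the square in (11). For an internal node, minimizing the children's losses subject to $a_v=a$ gives $\bar\lambda_v(a-A_v)^2$ plus a constant. After adding (11), the minimizing value of $a$ is

$$a=\gamma_vA_v-(1-\gamma_v)\xi_v\theta_v.\tag{13}$$

What remains is $N_v[Q_v\theta_v^2+2\gamma_v\xi_vA_v\theta_v]$ plus a constant, which proves the claim. Regularity gives, inductively,

$$Q_v\in[5/4,5/2],\qquad\lambda_v\ge m/2,\qquad\gamma_v\in[1/5,1].$$

At the root, the fit has $\theta_o=\beta_oA_o$. By (13),

$$|a_o|=\gamma_o|A_o|\big(1+(1-\gamma_o)\xi_o^2/Q_o\big)\ge|A_o|/5.$$

The number $a_o$ is a convex combination of the fitted values at the two root points, where $h_\varepsilon=\Pi h_\varepsilon=0$. Both errors in the theorem are therefore at least $|A_o|/5$.

The $\beta_v$ do not depend on the signs. Choosing the signs to maximize $A_o$ thus gives $\Lambda_n\ge A_o^*/5$. Here $A^*$ follows the recursion for $A$ in (12), with $|\beta_u|$ in place of $\beta_u$ and value $1$ at the leaves. From now on, $A$ refers to the target $f$.

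**Growth along the tree.** First let the sample size be Poisson with mean $n$. The pairs $(N_v,\xi_v)$ are then i.i.d., and $N_v$ is Poisson with mean $m$. Given $N_v$, the variable $\xi_v$ is an average of independent variables equal to $2$ with probability $1/3$ and to $-1$ otherwise. These have mean zero and variance two.

By Chernoff's and Hoeffding's inequalities, a node is irregular with probability at most $Ce^{-cm}$. At irregular nodes, replace $(N_v,\xi_v)$ by $(m,0)$, so that the recursion is always defined. For $m\ge C$, the modified variables satisfy $\mathbb E\xi_v^2\asymp1/m$ and $\mathbb E\xi_v^4\le C/m^2$. Hölder's inequality then gives $\mathbb E|\xi_v|\asymp m^{-1/2}$.

Let $\mathbb E_v$ denote expectation given the counts at the strict descendants of $v$. Under this conditioning, $A_v$ and $A_v^*$ are fixed, and $\gamma_v$ depends only on $N_v$. Before the modification, $\xi_v$ is centered given $N_v$. Hence $|\mathbb E_v[\gamma_v\xi_v]|\le Ce^{-cm}$. Moreover,

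$$\beta_v=-\frac{\gamma_v\xi_v}2+\frac{\gamma_v\big(1-(1-\gamma_v)\xi_v\big)}{2Q_v}\,\xi_v^2,$$

and the coefficient of $\xi_v^2$ lies in $[1/50,3/5]$. Also $|\beta_v|\asymp|\xi_v|$. There are therefore absolute constants $0<c_1\le C_1$ with

$$\frac{c_1}m\le\mathbb E_v\beta_v\le\frac{C_1}m,\qquad\frac{c_1}{\sqrt m}\le\mathbb E_v|\beta_v|\le\frac{C_1}{\sqrt m},\qquad\mathbb E_v\beta_v^2\le\frac{C_1}m.\tag{14}$$

Let $e_j$ and $s_j$ be the mean and standard deviation of $A_v$ at height $j$, so that $e_0=1$ and $s_0=0$. Put $q=1/m$. Suppose that $s_j\le c_1e_j/(2C_1)$. The summands defining $A_v$ in (12) are i.i.d., so (14) gives

$$e_{j+1}\ge\sqrt k\,q\,(c_1e_j-C_1s_j)\ge\tfrac12c_1\sqrt k\,q\,e_j,\qquad s_{j+1}^2\le\frac{2C_1}m\,e_j^2.$$

It follows that $s_{j+1}^2/e_{j+1}^2\le Cm/k$. For $m\le ck$ with $c$ small enough, this closes the induction. By Chebyshev's inequality, with probability at least $1-Cm/k$,

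$$A_o\ge\tfrac12\big(c_1\sqrt k\,q/2\big)^J .$$

The same argument applies to $A^*$ with $q=m^{-1/2}$. In the Poisson model, the asserted bounds therefore fail with probability at most $Cm/k+Cde^{-cm}$.

**Fixed sample size.** Consider a configuration of counts on the tree with total $N\le n$. Its probability with exactly $n$ observations equals its probability in the Poisson model multiplied by

$$\frac{\mathbb P(\mathrm{Poisson}(n/2)=n-N)}{\mathbb P(\mathrm{Poisson}(n)=n)}.$$

By Stirling's formula, this ratio is at most an absolute constant. Suitable constants in $C\log d\le m\le ck$ then make the failure probability at most $1/4$. ∎

## C Proofs from Sections 4 and 5

*Proof of Corollary 5.* Let $\hat f^{(j)}$ and $\Pi^{(j)}$ be the OLS fit and the population projection for the first $j$ features. Summation by parts gives

$$\hat f_\alpha=\sum_{j=d}^D(\alpha_j-\alpha_{j+1})\hat f^{(j)}.$$

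The population operator is the same combination of the $\Pi^{(j)}$. It fixes the span of the first $d$ features, so its error is at most $(1+\Lambda_\alpha)\mathcal E(f)$.

For each $j\ge d$, we have $\|f-\Pi^{(j)}f\|_\infty\le2\Lambda_*\mathcal E(f)$. Apply Theorem 1 to each $j$ with failure probability $\delta/D$, and use the triangle inequality. The resulting event does not depend on $\alpha$. ∎

*Proof of Theorem 6.* The orthonormal features are $\sqrt{2j+1}\,P_j$ for $0\le j<d$, where $P_j$ is the Legendre polynomial. We have $|P_j|\le1$. For $j\ge1$, Bernstein's inequality [Szegő, 1939, Theorem 7.3.3] gives $P_j(z)^2\le2/(\pi j\sqrt{1-z^2})$. Therefore

$$K(z,z)\le\min\Big\{d^2,\frac{2d}{\sqrt{1-z^2}}\Big\}.$$

It follows that $\int K(z,z)^2d\mu\le Cd^2\log(2d)$. Proposition 3 now gives $\Gamma\le Cd^2\sqrt{\log(2d)}$.

Let $z_i=\cos((2i-1)\pi/(4d))$ for $1\le i\le2d$. Every polynomial $h$ of degree at most $d$ satisfies $\|h\|_\infty\le\sqrt2\max_i|h(z_i)|$ [Ehlich and Zeller, 1964]. For $i\le d$ we have $K(z_i,z_i)\le4d^2/i$, and the remaining nodes are symmetric to these. Thus

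$$w\le\sqrt2\Big(\sum_{i=1}^{2d}\mathbb Ef_g(z_i)^4\Big)^{1/4}\le Cd\Big(\sum_{i\ge1}i^{-2}\Big)^{1/4}\le Cd.$$

For $n\ge Cd^2\log(2d/\delta)$, both sample-size conditions of Theorem 1 hold, and $\Gamma/n\le d/\sqrt n$. The claim follows from (3). ∎
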